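# A Short Proof of Stability for Mathematical Programs with Distributionally Robust Chance Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Xu and Zhang proved that a program with a distributionally robust chance constraint, continuous data and a compact decision set is stable when its ambiguity set is approximated under a pseudo metric, provided that some optimal solution is a limit of strictly feasible points. We give a short self-contained proof of their theorem. Its three conclusions, on the feasible set, the optimal value and the optimal solutions, all follow from one inclusion, which is obtained by a single use of the extreme value theorem. Their assumptions of weak compactness and of continuity of the robust probability function turn out to be unnecessary. The same inclusion gives stability when the ambiguity sets converge weakly, provided that the constraint event has a boundary of probability zero at each strictly feasible point.

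**Key words.** Distributionally robust chance constraint, stability analysis, pseudo metric, improvement function, weak convergence

## 1 Introduction

Let $X\subset\mathbb R^n$ be compact, $\Xi\subset\mathbb R^k$ closed and $\beta\in(0,1)$, and let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\times\mathbb R^k\to\mathbb R^m$ be continuous. These assumptions are in force throughout. A nonempty set $\mathcal P$ of Borel probability measures on $\Xi$, called the ambiguity set, defines the mathematical program with distributionally robust chance constraint

$$
\text{(MPDRCC)}\qquad
\begin{array}{ll}
\min\limits_{x\in X} & f(x)\\
\text{s.t.} & \inf\limits_{P\in\mathcal P}P(g(x,\xi)\le0)\ge1-\beta .
\end{array}\tag{1.1}
$$

In practice $\mathcal P$ is replaced by a nonempty approximation $\mathcal P_N$, built for instance from samples. We call the resulting program MPDRCC$_N$. The stability question is whether its optimal value and optimal solutions approach those of (1.1).

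For a single probability measure the question is classical; see Römisch and Schultz [9] and, for sample average approximation, Pagnoncelli, Ahmed and Shapiro [7]. Sun and Xu [11] treat varying ambiguity sets in the objective. For (1.1), the answer is the main theorem of Guo, Xu and Zhang [5, Theorem 4.3]. Their proof has three stages. First, uniform convergence of the robust probability functions is derived by comparing convex hulls of sets of probabilities. Second, convergence of the feasible sets is quoted from Xu [14, Lemma 4.2]. Third, a convergent subsequence of optimal solutions is extracted, and its limit is shown to be feasible and then optimal.

Cherukuri and Hota [3] apply the journal version [6] of this theorem to Wasserstein ambiguity sets. For risk constraints they write out a proof that also proceeds through uniform convergence, feasible sets and subsequences of solutions [3, Theorem 3.7]. The last stage can be delegated to a maximum theorem of Berge type [1] or to the theory of epi-convergence [8, Chapter 7], but the argument then sits in the quoted theorem, and the limiting behaviour of the feasible sets must still be checked. Tian and Royset [12] obtain stability under weaker regularity conditions by replacing the approximating problems with relaxations, which is a different question from ours.

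The contributions of this paper are as follows.

- **A short proof of the stability theorem.** We prove [5, Theorem 4.3] by showing that one level set of MPDRCC$_N$ is nonempty and lies in a given neighbourhood of the solution set (Theorem 4.1). This controls the optimal value from both sides and the optimal solutions at once. The assertion on feasible sets, a prerequisite in the proofs above, becomes the special case $f\equiv0$.

- **Fewer assumptions.** We keep only convergence under the pseudo metric and the condition that some optimal solution is a limit of strictly feasible points. The semicontinuity used in the proof holds automatically (Proposition 3.1).

- **Weakly convergent ambiguity sets.** Convergence under the pseudo metric may be replaced by weak convergence together with a null boundary condition (Theorem 5.1). This covers cases where the robust probability functions do not converge uniformly (Example 5.1).

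Two ingredients are borrowed. The function $r$ in (4.2) is the improvement function of constrained optimization; see, e.g., Sagastizábal and Solodov [10]. Bounding a criterion away from its optimum outside a neighbourhood of the solutions is the standard consistency argument for M-estimators; see van der Vaart [13, Theorem 5.7]. The simplification comes from combining them.

We write $d(x,A):=\inf_{a\in A}\|x-a\|$ and $\mathbb D(A,B):=\sup_{x\in A}d(x,B)$. The closure of $A$ is $\operatorname{cl}A$, the unit mass at $z$ is $\delta_z$, and $\inf\emptyset=+\infty$. All comments on the statements and proofs of Guo, Xu and Zhang refer to the preprint [5].

## 2 Preliminaries

### 2.1 Pseudo metric

For $x\in X$, let $H(x):=\{\xi\in\Xi: g(x,\xi)\le0\}$, a closed set. As in [5], two probability measures are compared by

$$
\mathscr D(P,Q):=\sup_{x\in X}|P(H(x))-Q(H(x))|.
$$

The corresponding Hausdorff distance between $\mathcal P$ and $\mathcal P_N$ is

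$$
\Delta_N:=\max\Big\{\sup_{P\in\mathcal P}\inf_{Q\in\mathcal P_N}\mathscr D(P,Q),\ \sup_{Q\in\mathcal P_N}\inf_{P\in\mathcal P}\mathscr D(P,Q)\Big\}.
$$

### 2.2 Problem setup

The robust probability functions are

$$
v(x):=\inf_{P\in\mathcal P}P(H(x)),\qquad v_N(x):=\inf_{P\in\mathcal P_N}P(H(x)).
$$

The feasible set, optimal value and solution set of (1.1) are

$$
\mathcal F:=\{x\in X:v(x)\ge1-\beta\},\qquad \vartheta:=\inf_{\mathcal F}f,\qquad S:=\{x\in\mathcal F:f(x)=\vartheta\}.
$$

Replacing $v$ by $v_N$ defines $\mathcal F_N$, $\vartheta_N$ and $S_N$. The set of strictly feasible points is

$$
\mathcal F^s:=\{x\in X:v(x)>1-\beta\}.
$$

Our arguments are deterministic. If the sets $\mathcal P_N$ are random and the hypotheses hold with probability one, the conclusions hold with probability one, by arguing along each sample path.

## 3 Semicontinuity of the robust probability function

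The proof in Section 4 uses upper semicontinuity of $v$. In [5, Theorem 4.3], $v$ is assumed to be continuous. The following standard fact (cf. [9, Proposition 3.1]) is needed only to remove that assumption and to show that the approximating problems attain their optimal values.

**Proposition 3.1 (Upper semicontinuity)** *The functions $v$ and $v_N$ are upper semicontinuous on $X$. In particular, $S_N\neq\emptyset$ whenever $\mathcal F_N\ne\emptyset$.*

**Proof.** Let $x_j\to x$ in $X$. Since $g$ is continuous, a point lying in infinitely many of the sets $H(x_j)$ lies in $H(x)$. Hence every probability measure $P$ satisfies

$$
\limsup_{j\to\infty}P(H(x_j))\le P\Big(\bigcap_{l}\bigcup_{j\ge l}H(x_j)\Big)\le P(H(x)).
$$

An infimum of upper semicontinuous functions is upper semicontinuous, which proves the first assertion. It follows that $\mathcal F_N$ is compact, which proves the second. ■

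## 4 Convergence analysis

**Theorem 4.1 (Stability of MPDRCC)** *Suppose: (a) $\Delta_N\to0$; (b) $\operatorname{cl}\mathcal F^s\cap S\ne\emptyset$. Then $\mathcal F_N\neq\emptyset$ for all large $N$, and*

*(i) $\mathbb D(\mathcal F_N,\mathcal F)\to0$;*

*(ii) $\vartheta_N\to\vartheta$;*

*(iii) $\mathbb D(S_N,S)\to0$.*

Condition (a) is [5, Assumption 4.1 (b), (c)]. Condition (b) and the conclusions (i)–(iii) are those of [5, Theorem 4.3]. That theorem also assumes that $v$ and $H(\cdot)$ are continuous and that the ambiguity sets lie in a common weakly compact set, so it is contained in Theorem 4.1.

**Proof of Theorem 4.1.** Step 1. For $x\in X$, $P\in\mathcal P$ and $Q\in\mathcal P_N$,

$$
v_N(x)\le Q(H(x))\le P(H(x))+\mathscr D(P,Q).
$$

Taking the infimum over $Q$ and then over $P$ gives $v_N(x)\le v(x)+\Delta_N$. By symmetry,

$$
|v_N-v|\le\Delta_N\quad\text{on }X.\tag{4.1}
$$

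Step 2. Fix $\epsilon>0$ and let $U:=\{x\in X: d(x,S)<\epsilon,\ |f(x)-\vartheta|<\epsilon\}$, an open neighbourhood of $S$ in $X$. The function

$$
r(x):=\max\{f(x)-\vartheta,\ 1-\beta-v(x)\}\tag{4.2}
$$

is lower semicontinuous, and it is positive outside $S$. Hence there is $\eta>0$ such that $r>\eta$ on the compact set $X\setminus U$. By (b) and the continuity of $f$, there is $y\in\mathcal F^s$ with $f(y)\le\vartheta+\eta$. Let

$$
L_N:=\{x\in\mathcal F_N: f(x)\le\vartheta+\eta\}.
$$

For large $N$ we have $\Delta_N\le\min\{\eta,\ v(y)-(1-\beta)\}$. Then (4.1) shows that $y\in\mathcal F_N$ and that $r\le\eta$ on $L_N$. Therefore

$$
y\in L_N\subset U.\tag{4.3}
$$

As a nonempty lower level set of $f$ in $\mathcal F_N$, the set $L_N$ contains $S_N$ and satisfies $\inf_{L_N}f=\vartheta_N$. So (4.3) gives $|\vartheta_N-\vartheta|\le\epsilon$ and $\mathbb D(S_N,S)\le\epsilon$. This proves (ii) and (iii).

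Step 3. Replace $f$ by the zero function. The solution sets become $\mathcal F$ and $\mathcal F_N$, and (b) still holds because $\emptyset\ne\mathcal F^s\subset\mathcal F$. Assertion (iii) for this objective is (i). ■

**Remark 4.1** Inequality (4.1) also proves the uniform approximation theorem [5, Theorem 4.2]. Under the hypotheses of [5], the three steps above are thus a complete proof of both theorems. The only outside result they use is that a lower semicontinuous function attains its minimum on a nonempty compact set.

**Remark 4.2** Condition (b) cannot be weakened in general. Suppose that $\mathcal F\neq\emptyset$ and that some $\xi_0\in\Xi$ lies in none of the sets $H(x)$. Take

$$
\mathcal P_N:=\big\{(1-\tfrac1N)P+\tfrac1N\delta_{\xi_0}:P\in\mathcal P\big\}.
$$

Then $\Delta_N\le1/N$ and $v_N=(1-\frac1N)v$, so $\mathcal F_N\subset\mathcal F^s$. If (ii) holds, then $\inf_{\mathcal F^s}f\le\vartheta<\infty$. Since $\mathcal F$ is closed, a minimizer of $f$ over $\operatorname{cl}\mathcal F^s$ then belongs to $S$, which is (b).

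## 5 Weak approximation of the ambiguity set

To apply their theorem to weakly convergent ambiguity sets, Guo, Xu and Zhang first seek to establish continuity of $v$ and convergence under the pseudo metric [5, Sections 3 and 4.1]. Neither is needed, because (4.3) can be checked directly.

Let $\operatorname{bd}H(x)$ denote the boundary of $H(x)$ relative to $\Xi$. It is contained in the boundary taken in $\mathbb R^k$, and also in $\{\xi\in\Xi:\max_i g_i(x,\xi)=0\}$.

**Assumption 5.1 (Weak approximation)** *The ambiguity sets have the following properties.*

*(a) Every $P\in\mathcal P$ is the weak limit of a sequence with $P_N\in\mathcal P_N$.*

*(b) If $N_1<N_2<\cdots$ and $Q_j\in\mathcal P_{N_j}$, then a subsequence of $\{Q_j\}$ converges weakly to a member of $\mathcal P$.*

*(c) $P(\operatorname{bd}H(y))=0$ for all $P\in\mathcal P$ and $y\in\mathcal F^s$.*

Parts (a) and (b) are the convergence conditions used in the proofs of [5, Propositions 4.2 and 4.1], respectively. Part (c) is the boundary condition [5, (3.16)], imposed only at strictly feasible points.

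We use two textbook facts on weak convergence of probability measures on separable metric spaces, which we denote by $\Rightarrow$.

- If $\mu_j\Rightarrow\mu$, then $\limsup_j\mu_j(C)\le\mu(C)$ for every closed set $C$, and $\mu_j(A)\to\mu(A)$ for every Borel set $A$ with $\mu(\operatorname{bd}A)=0$ [2, Theorem 2.1].
- If $\mu_j\Rightarrow\mu$ and $\nu_j\Rightarrow\nu$, then $\mu_j\otimes\nu_j\Rightarrow\mu\otimes\nu$ [2, Theorem 2.8].

Treating a decision and a measure together through $\delta_x\otimes P$ is a known device; see, e.g., Claus, Krätschmer and Schultz [4].

**Theorem 5.1 (Stability under weak approximation)** *Suppose that Assumption 5.1 holds and $\operatorname{cl}\mathcal F^s\cap S\ne\emptyset$. Then all conclusions of Theorem 4.1 hold.*

**Proof.** Choose $U$, $\eta$, $y$ and $L_N$ as in Step 2 of the proof of Theorem 4.1. That proof used $\Delta_N\to0$ only to obtain (4.3), and Assumption 5.1 does not involve $f$. It therefore suffices to prove (4.3) for large $N$.

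Suppose that $y\notin\mathcal F_N$ for infinitely many $N$. Then there are $N_1<N_2<\cdots$ and $Q_j\in\mathcal P_{N_j}$ with $Q_j(H(y))<1-\beta$. By Assumption 5.1 (b) we may assume $Q_j\Rightarrow P\in\mathcal P$. By Assumption 5.1 (c),

$$
v(y)\le P(H(y))=\lim_{j\to\infty}Q_j(H(y))\le1-\beta,
$$

contrary to $y\in\mathcal F^s$.

Suppose next that $L_N\not\subset U$ for infinitely many $N$. By compactness there are $N_1<N_2<\cdots$ and $x_j\in L_{N_j}$ with $x_j\to x\in X\setminus U$. Given $P\in\mathcal P$, take $P_N$ as in Assumption 5.1 (a). The set $G:=\{(z,\xi)\in X\times\Xi:g(z,\xi)\le0\}$ is closed and $\delta_{x_j}\otimes P_{N_j}\Rightarrow\delta_x\otimes P$, so

$$
P(H(x))=(\delta_x\otimes P)(G)\ge\limsup_{j\to\infty}P_{N_j}(H(x_j))\ge1-\beta .
$$

Thus $v(x)\ge1-\beta$. Since also $f(x)\le\vartheta+\eta$, we get $r(x)\le\eta$, contrary to $x\in X\setminus U$. ■

The next example shows that Theorem 5.1 cannot be reached through uniform convergence of $v_N$.

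**Example 5.1** Let $X=[0,1]$, $\Xi=\mathbb R$, $f(x)=-x$, $g(x,\xi)=x-|\xi|$, $\mathcal P=\{\delta_0\}$ and $\mathcal P_N=\{\delta_{1/N}\}$. The boundary of $H(x)=\{\xi:|\xi|\ge x\}$ is $\{-x,x\}$ for $x>0$ and is empty for $x=0$. It is always $\delta_0$-null, so Assumption 5.1 holds.

The functions $v$ and $v_N$ are the indicators of $\{0\}$ and $[0,1/N]$. Hence $\mathcal F^s=S=\{0\}$ and Theorem 5.1 applies. Indeed, $S_N=\{1/N\}$ and $\vartheta_N=-1/N$. However, $v$ is discontinuous, and $\Delta_N=\sup_X|v_N-v|=1$ for every $N$.

**Remark 5.1** In Example 5.1 the mapping $H(\cdot)$ is continuous, since the Hausdorff distance between $H(x)$ and $H(x')$ is $|x-x'|$. All the measures also lie in one weakly compact set. The auxiliary results [5, Theorems 3.1, 3.2 and 4.1 (ii)] therefore require a further hypothesis. The example does not affect [5, Theorem 4.3], where continuity of $v$ and $\Delta_N\to0$ are assumed. It is also excluded by the conditions that Cherukuri and Hota adopt from the journal version [6], which require either $P(g(x,\xi)=0)=0$ or convex values of $H(\cdot)$ [3, Assumption 4.1]. Theorem 5.1 needs neither of these conditions, nor continuity of $H(\cdot)$.

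## References

[1] C. Berge, *Topological Spaces*, Oliver and Boyd, Edinburgh, 1963.

[2] P. Billingsley, *Convergence of Probability Measures*, 2nd ed., Wiley, New York, 1999.

[3] A. Cherukuri and A. R. Hota, Consistency of distributionally robust risk- and chance-constrained optimization under Wasserstein ambiguity sets, arXiv:2012.08850, 2020.

[4] M. Claus, V. Krätschmer and R. Schultz, Weak continuity of risk functionals with applications to stochastic programming, arXiv:1611.08434, 2016.

[5] S. Guo, H. Xu and L. Zhang, Stability analysis for mathematical programs with distributionally robust chance constraint, Preprint, *Optim. Online*, September 24, 2015.

[6] S. Guo, H. Xu and L. Zhang, Convergence analysis for mathematical programs with distributionally robust chance constraint, *SIAM J. Optim.*, 27: 784-816, 2017.

[7] B. K. Pagnoncelli, S. Ahmed and A. Shapiro, Sample average approximation method for chance constrained programming: theory and applications, *J. Optim. Theory Appl.*, 142: 399-416, 2009.

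[8] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[9] W. Römisch and R. Schultz, Stability analysis for stochastic programs, *Ann. Oper. Res.*, 30: 241-266, 1991.

[10] C. Sagastizábal and M. Solodov, An infeasible bundle method for nonsmooth convex constrained optimization without a penalty function or a filter, *SIAM J. Optim.*, 16: 146-169, 2005.

[11] H. Sun and H. Xu, Convergence analysis for distributionally robust optimization and equilibrium problems, *Math. Oper. Res.*, 41: 377-401, 2016.

[12] L. Tian and J. O. Royset, Approximating Rockafellians mitigate distributional perturbations: discontinuous integrands and chance-constrained applications, arXiv:2507.15801, 2025.

[13] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, Cambridge, 1998.

[14] H. Xu, Uniform exponential convergence of sample average random functions under general sampling with applications in stochastic programming, *J. Math. Anal. Appl.*, 368: 692-710, 2010.
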